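# Lagrangian Stability and Global Optimality in Quadratic Minimization over Euclidean Balls and Spheres Cut by Many Random Quadrics

Claude

*Autonomous unpublished manuscript*

Quadratic minimization over a Euclidean ball or sphere has no duality gap, but two further quadratic constraints can create one. We study how many further homogeneous quadratic constraints with independent Gaussian coefficients can be imposed, as the dimension $n$ tends to infinity.

Let the objective be deterministic, with bounded data, and let the Lagrangian Hessian $H_0$ of the uncut sphere problem be uniformly positive definite. With probability tending to one, the duality remains stable under up to $(6-4\sqrt2-\varepsilon)\operatorname{tr}(H_0^{-1})/\|H_0^{-1}\|$ equations, a number proportional to $n$. The constant is optimal, and the bound also holds for nonconvex objectives on the ball. This follows from an explicit criterion which, outside a borderline case, decides between a zero gap and a gap bounded away from zero. Global optimality conditions are deduced.

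*Keywords:* nonconvex quadratic minimization, stability of Lagrangian duality, global optimality conditions, random quadrics, phase transition.

## 1. Introduction

We consider the problems

$$(Q_1)\qquad \alpha_1=\min\{f(x):\ \|x\|\le1,\ x\in C\},$$

$$(Q_2)\qquad \alpha_2=\min\{f(x):\ \|x\|=1,\ x\in C\},$$

where $f(x)=\frac12x^TAx+b^Tx$ and

$$C=\{x\in\mathbb R^n:\ x^TG_ix=0\ \ (i\le m'),\quad x^TG_ix\le0\ \ (m'<i\le m)\}.$$

The matrices $A,G_1,\dots,G_m$ are symmetric, and $\min\emptyset=+\infty$. Any other radius reduces to $1$ by scaling.

For $m=0$, Pham Dinh Tao and Le Thi Hoai An [17] proved that neither problem has a duality gap and that the dual solution is unique. They deduced the global optimality conditions of Gay [10] and Moré and Sorensen [15]. Later work covers one indefinite constraint [14], two constraints in the homogeneous case [18], and problems with repeated matrix blocks [5]. A gap is possible immediately beyond these cases, and [1], [2] give tests that detect it. Exactness near a given instance is studied in [9].

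The closest work concerns random data. Burer and Ye [7] give sufficient conditions for exactness in a different random model. Wang and Kılınç-Karzan [21] treat Gaussian quadratic constraints whose number stays fixed as $n$ grows. Amelunxen and Bürgisser [3] express the distribution of the rank in a fully Gaussian semidefinite program by integrals. Montanari and Subag [13] study how to find solutions of random equations on the sphere. We know of no earlier result that locates the loss of exact duality for a prescribed objective.

Here $A$ and $b$ are deterministic, and the $G_i$ are independent copies of the Gaussian orthogonal matrix $G$. Its entries on and above the diagonal are independent and centred, with variance $2$ on the diagonal and $1$ elsewhere. For equations, this amounts to choosing the linear system of quadrics uniformly among all systems of its dimension. An inequality turns out to count for half an equation, so we put

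$$M=m'+\tfrac12(m-m').$$

All data depend on $n$, and "w.h.p." means with probability tending to one as $n\to\infty$. We prove the following.

- For bounded objectives whose spectral data converge, with $b=0$ or $\|b\|$ bounded below, and $M/n\to\kappa<2$, we compute a number $\Delta$. If $\Delta>0$, then w.h.p. $(Q_2)$ has a gap of exactly zero and a unique dual solution. If $\Delta<0$, the gap is w.h.p. bounded away from zero. The same holds for $(Q_1)$ when an explicit limiting multiplier $\mu^*$ is positive (Theorem 3.5).
- Suppose the data are bounded and the Lagrangian Hessian $H_0$ for $m=0$ is uniformly positive definite. Then the conclusions of [17] for the sphere persist w.h.p. whenever $M\le(6-4\sqrt2-\varepsilon)\operatorname{tr}(H_0^{-1})/\|H_0^{-1}\|$. They fail w.h.p. for $(6-4\sqrt2+\varepsilon)n\le M\le n$ (Corollary 3.6).
- For $b=0$, under a condition on the lower end of the spectrum of $A$, we find the sharp threshold on the sphere in a regime where it is $o(n)$ (Theorem 3.9).

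Unlike the theorem of [17], these statements are asymptotic and probabilistic. Section 2 shows that they cannot hold for all constraints, even when $m=2$.

Our tool is Gordon's comparison inequality [11]. Its use to locate the solutions of random convex programs goes back to Stojnic [19] and Thrampoulidis, Oymak and Hassibi [20]. See [12] for a semidefinite application. Such arguments normally give only asymptotic equalities. We obtain an exact one by showing that the optimal combination of the $G_i$ behaves like one Gaussian matrix plus a rank-one term.

Section 2 contains examples. Section 3 treats the stability of the duality, the global optimality conditions and the location of the transition.

## 2. Examples

The following problems have the form $(Q_2)$:

$$\min\{f(x):\ \|x\|=1,\ x^T(I+\varepsilon G_i)x=1\ \ (i\le m)\},\tag{2.1}$$

$$\min\{\|x-z\|^2:\ \|x\|=1,\ x\in C\},\tag{2.2}$$

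$$\min\{x^TAx:\ \|x\|=1,\ x\in C\}.\tag{2.3}$$

For small $\varepsilon>0$, the feasible set of (2.1) is the intersection of a sphere with $m$ ellipsoidal surfaces. The projection problem (2.2) corresponds to $A=0$. The constrained eigenvalue problem (2.3) corresponds to $b=0$.

Special constraints can produce a gap at once. Let $n\ge3$ and minimize $-x_1$ over the ball or sphere, subject to $x_1^2-x_2^2=0$ and $x_1x_2=0$. The optimal value is $0$. For any multipliers, the Lagrangian has mean value $-1/\sqrt2$ over the two points $(1,\pm1,0,\dots,0)/\sqrt2$. The gap is therefore at least $1/\sqrt2$ in every dimension.

## 3. Stability of the Lagrangian duality and global optimality conditions

We write $\lambda_1(B)\le\lambda_2(B)\le\cdots$ for the eigenvalues of a symmetric matrix $B$. The operator and Frobenius norms are $\|B\|$ and $\|B\|_F$, and $\langle B,X\rangle=\operatorname{tr}(BX)$.

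### 3.1. The dual problems

Put $\Lambda=\mathbb R^{m'}\times\mathbb R_+^{m-m'}$ and $G(y)=\sum_i y_iG_i$. The Lagrangian is

$$L(x,\mu,y)=f(x)+\tfrac\mu2(\|x\|^2-1)+\tfrac12x^TG(y)x.$$

The dual value of $(Q_2)$ is $\beta_2=\sup_{\mu\in\mathbb R,\,y\in\Lambda}\inf_xL$. The dual value $\beta_1$ of $(Q_1)$ is obtained by requiring $\mu\ge0$. Thus $\beta_1\le\beta_2$ and $\beta_j\le\alpha_j$.

We call $(Q_j)$ **stable** if $\alpha_j=\beta_j$, the dual has exactly one solution, and $(Q_j)$ has exactly one solution (up to sign when $b=0$).

If $b\ne0$, let $\Theta=(0,\infty)$ and $A_\theta=A-bb^T/\theta$. If $b=0$, let $\Theta=\{0\}$ and $A_0=A$. Completing a square gives

$$f(x)\ge\tfrac12x^TA_\theta x-\tfrac\theta2\qquad(\theta\in\Theta).\tag{3.1}$$

For a symmetric matrix $Y$, set

$$\Phi(Y,\theta)=\tfrac12\lambda_1(A_\theta+Y)-\tfrac\theta2 .$$

Almost surely, at every unit vector $x$, the vectors $x$ and $G_ix$ with $x^TG_ix=0$ are linearly independent. Indeed, for each index set $J$, the map $(x,(G_i))\mapsto(x^TG_ix)_{i\in J}$, with $x$ on the sphere, is a submersion. The parametric transversality theorem then applies. We assume this independence from now on.

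**Proposition 3.1.**

(i) *$\beta_2=\sup\{\Phi(G(y),\theta):y\in\Lambda,\ \theta\in\Theta\}$.*

(ii) *Suppose the supremum is attained at a point $(y,\theta)$ where the eigenvalue $-\mu=\lambda_1(A_\theta+G(y))$ is simple. Then $(Q_2)$ is stable. If $\mu>0$, then $(Q_1)$ is stable too, with the same value.*

**Proof.** Let $H=A+\mu I+G(y)$.

(i) For $b\ne0$, the infimum of $\frac12x^THx+b^Tx$ is negative. By the Schur complement, it is at least $-\theta/2$ exactly when $H\succeq bb^T/\theta$. For $b=0$, it is $0$ if $H\succeq0$ and $-\infty$ otherwise. In both cases $\beta_2$ is the supremum of $-(\mu+\theta)/2$ subject to $\mu\ge-\lambda_1(A_\theta+G(y))$.

(ii) Let $x$ be a unit eigenvector for the simple eigenvalue, which is differentiable in $(y,\theta)$. Optimality in $y$ gives $x\in C$ and $x^TG(y)x=0$. If $b\ne0$, optimality in $\theta$ gives $|b^Tx|=\theta$, and we choose the sign so that $b^Tx=-\theta$.

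It follows that $Hx=-b$. Moreover $H\succ0$ if $b\ne0$, while $H\succeq0$ has kernel $\mathbb Rx$ if $b=0$. Hence $x$ minimizes $L(\cdot,\mu,y)$, with value $f(x)$. So $x$ and $(\mu,y)$ are optimal and there is no gap.

Every primal solution is a unit vector minimizing $L(\cdot,\mu,y)$; on the ball this uses $\mu>0$. This gives primal uniqueness. Every dual solution satisfies stationarity and complementarity at $x$, so it is unique by linear independence. □

### 3.2. Comparison with a single Gaussian matrix

We use Gordon's inequality [11] in its usual min-max form (see also [20]). Let $\Gamma,g,h$ be a matrix and two vectors with independent standard Gaussian entries. Let $\mathcal I,\mathcal J$ be compact and let $\psi$ be continuous on $\mathcal I\times\mathcal J$. Then

$$\mathbb P\Big(\min_{(v,z)\in \mathcal I}\max_{u\in \mathcal J}\,[u^T\Gamma v+\psi]<t\Big)\le2\,\mathbb P\Big(\min_{(v,z)\in \mathcal I}\max_{u\in \mathcal J}\,[\|v\|g^Tu+\|u\|h^Tv+\psi]\le t\Big).\tag{3.2}$$

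Let $h\in\mathbb R^m$ be standard Gaussian and independent of $G$. Let $\Pi h$ be its projection onto $\Lambda$, and put $\xi=\sqrt2\,\|\Pi h\|$. Then

$$\mathbb E\xi^2=2M,\qquad\operatorname{Var}\xi\le2,\tag{3.3}$$

the second bound by the Gaussian Poincaré inequality.

**Proposition 3.2.**

(i) *If $S$ is a deterministic countable union of compact sets of symmetric matrices, then*

$$\mathbb P\big(G(\Lambda)\cap S\ne\emptyset\big)\le2\,\mathbb P\big(\tau G+Z\in S\text{ for some }\tau\ge0,\ \|Z\|_F\le\tau\xi\big).$$

(ii) *Let $B$ be a deterministic symmetric matrix, $\mathcal X$ a compact set of symmetric matrices, and $\tau>0$. Then*

$$\mathbb P\Big(\min_{X\in\mathcal X}\ \max_{y\in\Lambda,\,\|y\|\le\tau}\langle B+G(y),X\rangle<t\Big)\le2\,\mathbb P\Big(\xi=0\ \text{ or }\ \min_{X\in\mathcal X}\big[\langle B+\tau G,X\rangle+\tau\xi\|X\|_F\big]\le t\Big).$$

**Proof.** The matrix $G/\sqrt2$ is standard Gaussian for the trace inner product.

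(i) By monotone convergence we may take $S$ compact and restrict to $\|y\|\le k$. Apply (3.2) to

$$\min_{y,\ Y\in S}\ \max_{\|X\|_F\le1}\langle G(y)-Y,X\rangle,$$

which vanishes exactly when some $G(y)$ lies in $S$. Replace $h$ by $-h$, and note that $h^Ty\le\|\Pi h\|\,\|y\|$ on $\Lambda$. The comparison value is then at least

$$\min_{0\le\tau\le k,\ Y\in S}\big(\|\tau G-Y\|_F-\tau\xi\big).$$

Now let $t\downarrow0$.

(ii) Apply (3.2) with $X$ as the minimizing variable. When $\xi>0$, choose $y=\tau\,\Pi h/\|\Pi h\|$ in the comparison problem. □

The next proposition is the central step. It reduces stability to the two smallest eigenvalues of one random matrix.

**Proposition 3.3.** *Let $b=0$ for all $n$, or $b\neq0$ for all $n$. Let $0<c_n\to0$ and $c_n^2M\to2s^2$ with $s\ge0$, and put*

$$B(\tau,\theta)=A_\theta+\tau c_nG.$$

*Suppose that on a neighbourhood of a point $(\tau^*,\theta^*)$ in $[0,\infty)\times\Theta$, the eigenvalues $\lambda_k(B)$, $k=1,2$, converge uniformly in probability to continuous functions $l_k$. Suppose that*

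$$\Psi=\tfrac12l_1-\tfrac\theta2+s\tau$$

*has a strict local maximum $\Psi^*$ at this point, and that $s>0$ if $\tau^*>0$. Define*

$$\mu^*=-l_1(\tau^*,\theta^*)-2s\tau^*,\qquad\Delta=\mu^*+l_2(\tau^*,\theta^*).$$

(i) *If $\Delta>0$, then $(Q_2)$ is stable w.h.p. and $\alpha_2\to\Psi^*$ in probability.*

(ii) *If $\Delta<0$, there is $c>0$ such that $\alpha_2\ge\beta_2+c$ w.h.p.*

(iii) *If $\mu^*>0$, both assertions also hold for $(Q_1)$.*

**Proof.** Note that $\Psi^*=-(\mu^*+\theta^*)/2$. By (3.3), $c_n\xi\to2s$ in probability. Write

$$e=\tau c_n\xi,\qquad\Psi_n(\tau,\theta)=\tfrac12\big(\lambda_1(B)+e-\theta\big).$$

The function $\Psi_n$ is a minimum of concave functions, so it is concave on $[0,\infty)\times\Theta$.

Choose a small compact convex neighbourhood $U$ of $(\tau^*,\theta^*)$. We require that this point be the only maximizer of $\Psi$ on $U$, and that $|l_2-l_1-2s\tau-\Delta|<|\Delta|/3$ on $U$. Put $e_0=1+\max_U2s\tau$. Take any $\varepsilon>0$ so small that $\Psi\le\Psi^*-4\varepsilon$ on the relative boundary of $U$, and

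$$\varepsilon+\delta<|\Delta|/10,\qquad\text{where }\delta=\sqrt{8e_0\varepsilon}.$$

For suitable deterministic numbers $K_n$, the following event $\mathcal E$ holds w.h.p.: $\|G\|_F+\xi\le K_n$, and on $U$,

$$|\Psi_n-\Psi|\le\varepsilon,\qquad e\le e_0,\qquad|\lambda_2(B)-\lambda_1(B)-e-\Delta|\le|\Delta|/2.\tag{3.4}$$

*Step 1: nearly optimal perturbations are nearly of rank one.* Assume $\mathcal E$. The convex set $\{\Psi_n\ge\Psi^*-\varepsilon\}$ contains $(\tau^*,\theta^*)$ and misses the relative boundary of $U$. It is therefore contained in $U$.

Suppose that

$$Y=\tau c_nG+Z,\qquad\tau\ge0,\qquad\|Z\|_F\le e,\qquad\Phi(Y,\theta)\ge\Psi^*-\varepsilon.\tag{3.5}$$

Let $x$ be a unit eigenvector for $\lambda_1(B)$, where $B=B(\tau,\theta)$. Testing $A_\theta+Y=B+Z$ on $x$ gives

$$\Psi^*-\varepsilon\le\Phi(Y,\theta)\le\Psi_n(\tau,\theta)-\tfrac12(e-x^TZx).$$

Since $x^TZx\le e$, we obtain $(\tau,\theta)\in U$. Then $\Psi_n(\tau,\theta)\le\Psi^*+\varepsilon$, so $e-x^TZx\le4\varepsilon$. Consequently

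$$\|Z-exx^T\|_F^2\le2e(e-x^TZx)\le\delta^2.$$

By Weyl's inequality, the eigenvalues of $A_\theta+Y$ are within $\delta$ of the increasing rearrangement of

$$\lambda_1(B)+e,\ \lambda_2(B),\ \dots,\ \lambda_n(B).\tag{3.6}$$

*Step 2: the case $\Delta>0$.* On $\mathcal E$, every pair $(Y,\theta)$ satisfying (3.5) has the following properties.

- The eigenvalue $\lambda_1(A_\theta+Y)$ is simple. Indeed, by (3.4) and (3.6), it lies at least $\Delta/2-2\delta>0$ below the next one.
- $\Phi(Y,\theta)\le\Psi^*+\varepsilon$.
- $\theta$ lies in the projection of $U$, and $\|Y\|_F\le c_nK_n\max_U\tau$.

Let $S$ be the set of all $Y$ for which some $\theta$ satisfies $\Phi(Y,\theta)\ge\Psi^*-\varepsilon$ but violates one of these properties. This set is deterministic and semialgebraic, hence a countable union of compact sets. By Proposition 3.2(i), $G(\Lambda)$ misses $S$ w.h.p.

We claim that also $\beta_2>\Psi^*-\varepsilon$ w.h.p. If $\tau^*=0$, take $y=0$ and $\theta=\theta^*$. Otherwise let $\mathcal X=\{X\succeq0:\operatorname{tr}X=1\}$. By the minimax theorem, with $y\in\Lambda$ and $\|y\|\le\tau^*c_n$,

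$$\max_y\lambda_1(A_{\theta^*}+G(y))=\min_{X\in\mathcal X}\max_y\langle A_{\theta^*}+G(y),X\rangle.$$

Take $B$, $e$ and $x$ at $(\tau^*,\theta^*)$. Since $\|X\|_F\ge x^TXx$, the comparison value in Proposition 3.2(ii) is at least

$$\lambda_1(B+exx^T)=\min\{\lambda_1(B)+e,\ \lambda_2(B)\}.$$

This tends to $-\mu^*$ in probability because $\Delta>0$. Also $\xi>0$ w.h.p. because $s>0$. The claim follows.

Thus w.h.p. the set of pairs with $Y\in G(\Lambda)$ and $\Phi(Y,\theta)\ge\Psi^*-\varepsilon$ is nonempty, and all its members have the three properties. It is compact, since $G(\Lambda)$ is a polyhedral cone. Proposition 3.1 shows that $(Q_2)$ is stable and that $|\alpha_2-\Psi^*|\le\varepsilon$. As $\varepsilon$ can be arbitrarily small, (i) follows.

The multiplier $\mu=-2\Phi-\theta$ differs from $\mu^*$ by at most $2\varepsilon+|\theta-\theta^*|$. If $\mu^*>0$, it is positive once $U$ and $\varepsilon$ are small. This gives (i) for the ball.

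*Step 3: the case $\Delta<0$.* On $\mathcal E$, any pair satisfying (3.5) would have, by (3.4) and (3.6),

$$\Phi(Y,\theta)\le\tfrac12\big(\lambda_2(B)+\delta-\theta\big)\le\Psi^*+\varepsilon-\tfrac14|\Delta|+\tfrac12\delta<\Psi^*-\varepsilon.$$

So there is no such pair. Apply Proposition 3.2(i) to the set of $Y$ for which $\Phi(Y,\theta)\ge\Psi^*-\varepsilon$ for some $\theta$. It gives $\beta_1\le\beta_2\le\Psi^*-\varepsilon$ w.h.p.

For the primal value, note that $x^TG(y)x\le0$ when $x\in C$ and $y\in\Lambda$. Apply Proposition 3.2(ii) to $A_{\theta^*}$, with radius $\tau^*c_n$ and $\mathcal X=\{xx^T:\|x\|=1\}$. The comparison value is $\lambda_1(B)+e$, which tends to $-\mu^*$. Hence w.h.p.

$$x^TA_{\theta^*}x\ge-(\mu^*+\varepsilon)\|x\|^2\qquad\text{for all }x\in C.$$

If $\tau^*=0$, this inequality is immediate. By (3.1), $\alpha_2\ge\Psi^*-\varepsilon/2$. The same bound holds for $\alpha_1$ if $\mu^*>0$. □

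We now compute the required limits. For symmetric $B$, $t\geq0$ and $B+\omega I\succ0$, we have the standard estimates

$$\mathbb E\lambda_1(B+tG)\ge-\omega-t^2\operatorname{tr}(B+\omega I)^{-1},\qquad\operatorname{Var}\lambda_1(B+tG)\le2t^2.\tag{3.7}$$

The second is the Poincaré inequality. For the first, unit vectors $x,x'$ satisfy

$$\mathbb E(x^TGx-x'^TGx')^2=4-4(x^Tx')^2\le4\|x-x'\|^2.$$

The Sudakov–Fernique inequality thus lets us replace $x^TGx$ by $2g^Tx$, with $g$ standard Gaussian. On the sphere, $x^TBx+2tg^Tx\ge-\omega-t^2g^T(B+\omega I)^{-1}g$, and we take expectations.

Let $\nu$ be a compactly supported probability measure, and let $a=\min\operatorname{supp}\nu$. For $\omega>-a$, $\ell\le a$ and $\tau\ge0$, put

$$R(\omega)=\int\frac{d\nu(t)}{t+\omega},\qquad F_\tau(\ell)=\inf_{\omega>-\ell}\{\omega+\tau^2R(\omega)\}.$$

The following is a version of the known result on outliers of deformed Wigner matrices [8]. We prove it under the hypotheses needed here.

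**Proposition 3.4.** *Let $B_n$ be deterministic symmetric matrices of bounded norm, whose empirical spectral distributions converge weakly to $\nu$. If $k$ is fixed and $\lambda_k(B_n)\to\ell$, then*

$$\lambda_k(B_n+\tau G/\sqrt n)\to-F_\tau(\ell)\quad\text{in probability.}$$

**Proof.** We may assume $\tau>0$ and, by orthogonal invariance, that $B_n$ is diagonal with increasing entries. Deleting the first $k-1$ rows and columns and using interlacing and (3.7) gives the lower bound.

Let $\omega_0$ minimize $\varphi(\omega)=\omega+\tau^2R(\omega)$ on $[-a,\infty)$. We use the theorems of Pastur [16] and Biane [6]. The spectral distribution of $B_n+\tau G/\sqrt n$ converges in probability to a measure $\nu_\tau$, which depends only on $\nu$ and $\tau$ and satisfies

$$\min\operatorname{supp}\nu_\tau=-\varphi(\omega_0),\qquad\int\frac{d\nu_\tau(t)}{t+\varphi(\omega)}=R(\omega)\quad(\omega>\omega_0).$$

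If $-\ell\le\omega_0$, the first identity gives the upper bound.

Otherwise fix $\omega\in(\omega_0,-\ell)$. Raise the first $k$ diagonal entries of $B_n$ to $\lambda_k(B_n)$, and raise the remaining ones to $a$ if they are smaller. This can only increase eigenvalues and does not change $\nu$.

Let $N$ be the lower right block of order $n-k$ in $B_n+\tau G/\sqrt n+\varphi(\omega)I$. By (3.7), w.h.p. $N\succeq\frac12(\varphi(\omega)-\varphi(\omega_0))I$. Therefore $n^{-1}\operatorname{tr}N^{-1}\to R(\omega)$. The off-diagonal block is independent of $N$. Computing conditional means and variances shows that the Schur complement of $N$ converges in probability to

$$\big(\ell+\varphi(\omega)-\tau^2R(\omega)\big)I_k=(\ell+\omega)I_k\prec0.$$

So w.h.p. at least $k$ eigenvalues lie below $-\varphi(\omega)$. Let $\omega\uparrow-\ell$. □

### 3.3. Stability of the Lagrangian duality for $(Q_1)$ and $(Q_2)$

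Let $u_j$ be orthonormal eigenvectors of $A$. We make the following assumption.

**(H)** The norms $\|A\|$ and $\|b\|$ are bounded, $\lambda_1(A)\to\ell_1$, and the spectral distribution of $A$ converges weakly to $\nu$. The measures $\sum_j(u_j^Tb)^2\delta_{\lambda_j(A)}$ converge weakly to $\eta$, and either $\eta\ne0$ or $b=0$ for all $n$. Finally, $M/n\to\kappa\in[0,2)$.

Put $s=\sqrt{\kappa/2}$. For $\omega>-\ell_1$ define

$$p(\omega)=\int\frac{d\eta(t)}{t+\omega},\qquad D(\omega)=-\frac{p(\omega)+\omega}{2}+\frac{\kappa}{4R(\omega)},\tag{3.8}$$

and extend $R,p,D$ to $-\ell_1$ by their limits. The first term of $D$ is the limit of the dual function of [17]. The second accounts for all the new constraints.

By the Cauchy–Schwarz inequality, $1/R$ is concave and $(1/R)'\ge1$. Thus $D$ is concave, is analytic on $(-\ell_1,\infty)$, and tends to $-\infty$ because $\kappa<2$. It has a unique maximizer $\omega^*\ge-\ell_1$. Set

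$$\theta^*=p(\omega^*),\qquad\tau^*=\frac{s}{R(\omega^*)},\qquad\mu^*=\omega^*-s\tau^*.$$

**Theorem 3.5.** *Assume* (H), *and suppose that $\lambda_2(A_{\theta^*})\to\hat\ell$. Put*

$$\Delta=\mu^*-\inf_{\omega>-\hat\ell}\{\omega+\tau^{*2}R(\omega)\}.\tag{3.9}$$

(i) *If $\Delta>0$, then $(Q_2)$ is stable w.h.p., and $\alpha_2\to D(\omega^*)$ in probability.*

(ii) *If $\Delta<0$, there is $c>0$ such that $\alpha_2\ge\beta_2+c$ w.h.p.*

(iii) *If $\mu^*>0$, both assertions also hold for $(Q_1)$.*

The convergence assumptions hold along a subsequence whenever the data are bounded, $M\le n$, and either $b=0$ or $\|b\|$ is bounded below. The so-called hard case of [17] is allowed.

**Proof.** By interlacing, $\ell_1\le\hat\ell\le a$. If $R(\omega^*)=\infty$, then $-\omega^*=\ell_1=\hat\ell=a$ and $\tau^*=0$, so $\Delta=0$. We may therefore assume $R(\omega^*)<\infty$.

The functions $\theta\mapsto\lambda_k(A_\theta)$ are locally Lipschitz, uniformly in $n$. For $k=1$ we identify their limit as follows. If $b\ne0$ and $A+\omega I\succ0$, then $A_\theta+\omega I\succeq0$ exactly when $b^T(A+\omega I)^{-1}b\le\theta$. Since $p$ is strictly decreasing, $\lambda_1(A_\theta)$ converges to the number $\ell_1(\theta)$ determined by

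$$\{\omega:\ \omega>-\ell_1(\theta)\}=\{\omega>-\ell_1:\ p(\omega)<\theta\}.$$

If $b=0$, then $\ell_1(0)=\ell_1$.

Suppose first that $\lambda_2(A_\theta)$ also converges for every $\theta$, to $\ell_2(\theta)$. Take $c_n=n^{-1/2}$. By Proposition 3.4,

$$l_k(\tau,\theta)=-F_\tau(\ell_k(\theta)).$$

The convergence is locally uniform by the Lipschitz property, since (3.7) gives $\|G\|\le3\sqrt n$ w.h.p. Completing the square in $\tau$, we find

$$\Psi(\tau,\theta)=\sup_{\omega>-\ell_1(\theta)}\Big\{D(\omega)-\frac{\theta-p(\omega)}2-\frac{R(\omega)}2\Big(\tau-\frac{s}{R(\omega)}\Big)^2\Big\}.$$

Both subtracted terms are nonnegative, so $\Psi\le D(\omega^*)$. Letting $\omega\downarrow\omega^*$ gives equality at $(\tau^*,\theta^*)$. Conversely, equality forces a maximizing sequence to converge to $\omega^*$, and then $(\tau,\theta)=(\tau^*,\theta^*)$.

Hence $\Psi^*=D(\omega^*)$ and $-2\Psi^*-\theta^*=\omega^*-s\tau^*$. The numbers $\mu^*$ and $\Delta$ are thus those of Proposition 3.3, which gives the result.

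In general, by the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\lambda_2(A_\theta)$ converges for all $\theta$. The functions $l_1$ and $\Psi$ and the numbers $\mu^*$ and $\Delta$ do not depend on it. The possible functions $l_2$ share a local Lipschitz constant, so the constant $c$ can be chosen independently of it too. The conclusions therefore hold for the whole sequence. □

The next corollary involves only the problem without extra constraints and needs no convergence assumption. Let $\mu_0$ be the unique dual solution of $(Q_2)$ for $m=0$, given by [17]. When $H_0=A+\mu_0I$ is positive definite, put

$$\rho=\frac{\operatorname{tr}(H_0^{-1})}{\|H_0^{-1}\|}=\sum_{j=1}^n\frac{\lambda_1(A)+\mu_0}{\lambda_j(A)+\mu_0},\qquad\kappa_0=6-4\sqrt2=0.343\ldots$$

Note that $\rho$ is at least $n$ divided by the condition number of $H_0$.

**Corollary 3.6.** *Fix $K,\varepsilon>0$. The following statements hold w.h.p., with probability bounds uniform over all objectives satisfying $\|A\|\le K$, $\|b\|\le K$ and $H_0\succeq I/K$.*

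(i) *If $M\le(\kappa_0-\varepsilon)\rho$, then $(Q_2)$ is stable. So is $(Q_1)$ if $\lambda_1(A)\le0$.*

(ii) *If $(\kappa_0+\varepsilon)n\le M\le n$, then $\alpha_2>\beta_2$.*

*Since $\rho=n$ when $A=0$, the constant $\kappa_0$ is optimal in both statements.*

**Proof.** The solution for $m=0$ is $-H_0^{-1}b$, so $\|H_0^{-1}b\|=1$. Hence $\|b\|\ge1/K$ and $\mu_0$ is bounded. If a statement failed, it would fail along a subsequence on which the hypotheses of Theorem 3.5 hold and $\mu_0\to\bar\mu>-\ell_1$.

Along this subsequence $p'(\bar\mu)=-1$. So $D'(\bar\mu)\ge0$ and $\omega^*\ge\bar\mu$. With $R^*=R(\omega^*)<\infty$, formula (3.9) reads

$$R^*\Delta=\sup_{\omega>-\hat\ell}\Big\{(\omega^*-\omega)R^*-s^2\Big(1+\frac{R(\omega)}{R^*}\Big)\Big\}.\tag{3.10}$$

(i) The function $(\omega+\ell_1)R(\omega)$ is nondecreasing, so

$$\rho^*:=(\omega^*+\ell_1)R^*\ge\lim\rho/n>0.$$

Choose $\omega$ with $\omega+\ell_1=(\sqrt2-1)(\omega^*+\ell_1)$. Then $R(\omega)\le(\sqrt2+1)R^*$. The expression in braces is at least

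$$(2-\sqrt2)\rho^*-(2+\sqrt2)\kappa/2,$$

which is positive because $\kappa<\kappa_0\rho^*$. Thus $\Delta>0$. The same inequality gives $\mu^*>\omega>-\ell_1$, so $\mu^*>0$ when $\ell_1\le0$.

(ii) Here $s>\sqrt2-1$. Put $u=(\omega^*-\omega)R^*$. If $u\le0$, the expression in braces is at most $-s^2$. If $u>0$, then $(1/R)'\ge1$ gives $u<1$ and $R(\omega)/R^*\ge1/(1-u)$. The expression is then at most

$$u-s^2-\frac{s^2}{1-u}\le1-2s-s^2<0.$$

Thus $\Delta<0$. □

### 3.4. Global optimality conditions for $(Q_1)$ and $(Q_2)$

Theorems 3.10 and 3.11 of [17] now extend without any change of form.

**Theorem 3.7.** *Under the hypotheses of Theorem 3.5(i) or Corollary 3.6(i), the following holds w.h.p. A point $x^*$ solves $(Q_2)$ if and only if there are $\mu\in\mathbb R$ and $y\in\Lambda$ such that*

(i) *$A+\mu I+G(y)$ is positive semidefinite,*

(ii) *$(A+\mu I+G(y))x^*=-b$,*

(iii) *$\|x^*\|=1$, $x^*\in C$, and $y_i\,x^{*T}G_ix^*=0$ for all $i$.*

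*The pair $(\mu,y)$ is unique. The same conditions with $\mu>0$ characterize the solutions of $(Q_1)$, provided $\mu^*>0$ in the first case or $\lambda_1(A)\le0$ in the second.*

*Under the hypotheses of Theorem 3.5(ii) or Corollary 3.6(ii), w.h.p. no triple $(x^*,\mu,y)$ satisfies* (i)–(iii).

**Proof.** Conditions (i)–(iii) say that $x^*$ is feasible and minimizes $L(\cdot,\mu,y)$ with value $f(x^*)$. This holds exactly when $x^*$ and $(\mu,y)$ are optimal and the gap is zero. For the ball, the multiplier found in Proposition 3.3 is positive. □

### 3.5. More on the location of the transition

We do not claim that $\Delta$ changes sign only once as $\kappa$ grows. In the cases below there is a single explicit threshold. For the projection problem (2.2) with $\|z\|=1$, it is $M\sim\kappa_0n$, by Corollary 3.6. The next case has an indefinite Hessian.

**Corollary 3.8.** *Assume* (H), *with $\nu$ the semicircle law on $[-2,2]$, $\ell_1=-2$ and $\eta=\sigma^2\nu$. Then $(Q_2)$ is stable w.h.p. if*

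$$\sqrt\kappa+\sqrt{\frac{1+\sigma^2\kappa/2}{1+\sigma^2}}<1.$$

*If the left side exceeds $1$, the gap is w.h.p. bounded away from zero.*

**Proof.** Here $\hat\ell=-2$ and $\omega=R+1/R$ with $0<R\le1$. Maximizing (3.8) gives $R^{*2}=(1-s^2)/(1+\sigma^2)$. Also $F_\tau(-2)=2\sqrt{1+\tau^2}$. Put $w=(R^{*2}+s^2)^{1/2}\le1$, which is the second square root in the statement. Then (3.9) becomes $R^*\Delta=(1-w)^2-\kappa$. □

For $\sigma=1$ the threshold is $\kappa=(4-\sqrt{10})^2/9\approx0.078$. For $b=0$, every $\kappa>0$ produces a gap, so any transition must occur on a smaller scale. Proposition 3.3 reaches such scales too.

**Theorem 3.9.** *Let $b=0$ and $\gamma=\lambda_2(A)-\lambda_1(A)>0$. Put*

$$\rho_q=\sum_{j=2}^n\Big(\frac{\gamma}{\lambda_j(A)-\lambda_1(A)}\Big)^q\qquad(q=1,2).$$

*Suppose that $\rho_2/\rho_1\to0$ and $M/\rho_1\to\kappa\in(0,\infty)$. If $\kappa<1$, then $(Q_2)$ is stable w.h.p. If $\kappa>1$, there is $c>0$ such that $\alpha_2\ge\beta_2+c\gamma$ w.h.p.*

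**Proof.** After a shift, a scaling and a rotation, $A=\operatorname{diag}(d_j)$ with $d_1=0$ and $1=d_2\le d_3\le\cdots$. Since $\rho_2\ge1$, we have $\rho_1\to\infty$. Take $c_n=\rho_1^{-1/2}$, so that $2s^2=\kappa$, and write $t=\tau c_n$. We show that

$$\lambda_k(A+tG)\to d_k-\tau^2\quad\text{in probability},\qquad k=1,2.\tag{3.11}$$

For $0<\varepsilon<1$ and $d\geq 1$ we have $(d-1+\varepsilon)^{-1}\le d^{-1}+(\varepsilon d^2)^{-1}$. Hence, for both values of $k$,

$$\sum_{j\ge k}(d_j-d_k+\varepsilon)^{-1}\le\rho_1+\rho_2/\varepsilon.$$

Interlacing and (3.7), with $\omega=\varepsilon-d_k$, give the lower bound in (3.11).

For the upper bound, split $G$ into blocks $G^{ij}$ of orders $2$ and $n-2$. Put

$$A'=\operatorname{diag}(d_3,\dots,d_n),\qquad Z=tA'^{-1}G^{21},\qquad V=\begin{pmatrix}I_2\\-Z\end{pmatrix}.$$

Then $\mathbb E\|Z\|_F^2\le2\tau^2\rho_2/\rho_1\to0$, so $V^TV\to I_2$. Moreover

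$$V^T(A+tG)V=\operatorname{diag}(0,1)+tG^{11}-t^2G^{12}A'^{-1}G^{21}+tZ^TG^{22}Z.$$

The second term tends to zero. So does the fourth, since $G^{22}$ is independent of $Z$. The matrix $t^2G^{12}A'^{-1}G^{21}$ has mean $t^2(\rho_1-1)I_2$ and entries of variance $O(t^4\rho_2)$, so it tends to $\tau^2I_2$. The Courant–Fischer theorem completes the proof of (3.11).

Both $\lambda_1$ and $\lambda_1+\lambda_2$ are concave in $\tau$. For concave random functions, pointwise convergence in probability is locally uniform [4, Theorem II.1]. Proposition 3.3 therefore applies with $\Psi=s\tau-\tau^2/2$. It gives $\tau^*=s$ and $\Delta=1-2s^2=1-\kappa$. □

For example, if $\lambda_j(A)=(j/n)^r$ with $0<r<1$, then $\rho_2/\rho_1\to0$, and the threshold for (2.3) is

$$M\sim\frac{2^r-1}{1-r}\,n^{1-r}.$$

## Conclusion

For bounded objectives that stay away from the hard case, the zero duality gap, the unique multiplier and the global optimality conditions of [17] survive w.h.p. a number of Gaussian quadratic constraints proportional to the dimension. This holds on the sphere and, for nonconvex objectives, on the ball. Theorem 3.5 decides whether they survive by means of one scalar concave maximization and one scalar convex minimization. It leaves open the borderline $\Delta=0$, the ball problem with $\mu^*\le0$, and non-Gaussian constraints.
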